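# Noise Separates the State from the Scenery: Provable Representation Learning for Nonlinear Control under Arbitrary Distractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian transition noise makes nonlinear control sample-efficient when the state is observed. We study the case in which the agent sees only an unknown rich function of the state and of an arbitrary, temporally correlated distractor. We consider fully actuated nonlinear systems whose dynamics under one default action have a spectral gap. For these systems, a single inverse-dynamics likelihood recovers the state along any given policy, without labels, rewards, resets or a model of the observations. As a consequence, an $\epsilon$-optimal policy can be learned from $\tilde O(D^2/\epsilon^2)$ episodes, where $D$ is the eluder dimension of the *latent* dynamics class. More generally, every state-based algorithm can be lifted with polynomial overhead. The bounds are polynomial in the state dimension and the horizon, logarithmic in the number of encoders, and independent of the distractor. Removing either the gap or the actuation makes the problem exponentially hard.

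## 1 Introduction

An agent that acts from images must find the state of a system before it can control it. When the state is visible and follows $s'=f(s,a)+\varepsilon$ with Gaussian $\varepsilon$, the cost of reinforcement learning (RL) is governed by the complexity of the class containing $f$ (Osband and Van Roy, 2014; Kakade et al., 2020). Ren et al. (2022) observed that the Gaussian density factorizes the transition operator, so an estimate of $f$ already provides a representation.

That model places the noise on the variable the agent sees, and images do not evolve in this way. Images also contain things that move by themselves and are irrelevant to the task. This leads to our question:

> *Can an agent learn a **high-dimensional continuous state**, and explore with it, from observations full of **irrelevant dynamics**?*

There are two obstacles.

**i)** A distractor can imitate the state, so a predictable encoding need not be a correct one.

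**ii)** An encoder that is accurate for one policy can fail for the next. Its errors also enter the actions, which correlates the state with the distractor in all later data.

We address both with *Inverse Dynamics Transport* (IDT), described in Section 3. The agent perturbs one input slightly and learns to infer the perturbation from its observations. Gaussian noise then forces the encoder to agree with the state locally, up to a rigid motion. It also makes neighboring transitions overlap, which lets us show that this motion is the same throughout the data. The argument conditions on the entire distractor, so the policy collecting the data may depend on the distractor arbitrarily. Section 4 states the guarantees, and the appendices contain complete proofs.

### 1.1 Related Work

For **rich observations with continuous states**, the closest work is Mhammedi et al. (2020). They learn stable, controllable linear systems by predicting Gaussian inputs from observations, and we borrow this device. They allow underactuation, which we do not, but they treat neither nonlinear dynamics nor correlated distractors. Song et al. (2024) allow Lipschitz latent dynamics at a cost exponential in the dimension. Amortila et al. (2024) ask whether tractable latent problems stay tractable under rich observations, and show that most do not. Their positive results use pushforward coverability, which can be exponentially large here, hindsight labels, or stronger modeling conditions.

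For **exogenous distractors**, Efroni et al. (2022) and Lamb et al. (2023) use inverse dynamics for finite, deterministic or nearly deterministic latent systems. Mhammedi et al. (2024) handle stochastic finite systems using resets.

In **identifiability theory**, recovering latent variables from exponential-family conditionals is a familiar idea (Khemakhem et al., 2020). Recent results cover Gaussian world models (Klindt et al., 2026; Zhang et al., 2026) and predictive learning under nuisance variables (Mikulasch and Zenke, 2026).

We know of no earlier RL guarantee that is polynomial in the dimension for nonlinear, stochastic, continuous latent dynamics under arbitrary distractors.

## 2 Preliminaries

States lie in $\mathbb R^d$ and are measured in units of the noise standard deviation. An episode starts at $s_0=0$. With $x_h=(s_0,\dots,s_h)$, the dynamics for $0\le h<H$ are

$$s_{h+1}=f^*_h(x_h,a_h)+G^*_h(x_h,a_h)\,u_h+\varepsilon_h,\qquad \varepsilon_h\sim\mathcal N(0,I).\tag{1}$$

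The drift $f^*$ and the $d\times d$ gain $G^*$ are unknown. The agent chooses the action $a_h$ and, during training, a small *nudge* $u_h$. Policies are evaluated with $u_h=0$. For a fully actuated control-affine system, a nudge is simply noise added to the action. Dependence on the history allows $s_h$ to be a configuration whose velocity is invisible in a single frame.

In each episode a *distractor* $\xi$ is drawn afresh from a fixed unknown law, independently of the noises and of the agent's randomness. It is an arbitrary random object, such as a whole background video. The agent sees only

$$o_h\sim q_h(\cdot\mid s_h,\xi),$$

drawn with fresh randomness from an unknown kernel. A *policy* is any randomized function of the observed history. A *latent policy* sees the states instead.

The rewards $r_h(x_h,a_h)\in[0,1]$ are known functions, and their realized values need not be observed. Let $V^f$ be the optimal value over latent policies when the drift is $f$. A policy is $\epsilon$-optimal if its value is at least $V^{f^*}-\epsilon$. We assume that a measurable optimal latent policy is available for each candidate drift.

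Norms are Euclidean or Frobenius unless marked otherwise. We write $\|v\|_\wedge=\min\{\|v\|,1\}$, which is subadditive.

## 3 Inverse Dynamics Transport

### 3.1 Key Observation

Fix $0<\rho\le d^{-1/2}$ and draw $u\sim\mathcal N(0,\rho^2I)$. The nudge affects the next observation only through $w=Gu+\varepsilon$. Its conditional law, given the states, the observations and the distractor, is therefore

$$\mathcal N\big(S(G)G^\top w,\ S(G)\big),\qquad S(G)=(\rho^{-2}I+G^\top G)^{-1}.\tag{2}$$

For a candidate encoder $\phi=(\phi_h)$ and model $(f,G)$, set

$$y_0=0,\quad y_h=\phi_h(o_h),\quad \hat x_h=(y_0,\dots,y_h),\quad \hat z_h=f_h(\hat x_h,a_h),\quad \hat G_h=G_h(\hat x_h,a_h).$$

Write $z_h=f_h^*(x_h,a_h)$ for the true mean of the next state. The candidate predicts the nudge by substituting $\hat G_h$ and $y_{h+1}-\hat z_h$ into (2). If its prediction is exact, then

$$y_{h+1}-\hat z_h=R_h\,(s_{h+1}-z_h)$$

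for an orthogonal matrix $R_h$.

This rigid motion is fixed *before* the transition. It is also a property of the encoder near the point where the transition *lands*. A quantity of both kinds is nearly constant when the transition operator has a spectral gap.

### 3.2 Algorithm Description

A useful policy may split the state distribution into distant pieces, leaving no gap. We therefore need a gap only under a default action $\circ$. Each action $a$ is joined to it by a known sequence $a^{(0)}=\circ,\dots,a^{(M)}=a$.

For $0\le j<H$ and $0\le l\le M$, the *hybrid* $\pi^{j,l}$ of a policy $\pi$ follows $\pi$ before step $j$. At step $j$ it replaces the action $a$ chosen by $\pi$ with $a^{(l)}$, and afterwards it plays $\circ$. Thus $\pi^{0,0}$ is the *default policy* and $\pi^{H-1,M}=\pi$.

**Algorithm 1 (IDT).** Input: a policy $\pi$ and a sample size $n$.

1. In each of $n$ episodes, draw $(j,l)$ and a step $h$ uniformly and independently.
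2. Run $\pi^{j,l}$ through step $h$. Nudge only at step $h$, with $u\sim\mathcal N(0,\rho^2I)$. Observe $o_{h+1}$ and stop.
3. Return the candidate $(\phi,f,G)$ that maximizes the likelihood (2) of the nudges.

To execute a latent policy we use forward training (Ross and Bagnell, 2010). For $h=1,\dots,H$, call IDT on the policy that applies the latent policy to decoded histories before step $h$ and plays $\circ$ afterwards. Then fix the step-$h$ encoder to be the one returned. This produces a policy, together with a drift estimate from the last call.

**Algorithm 2 (Exploration).** Input: $n,\alpha,\gamma$. Let $F_1$ be the set of all candidate drifts. For $t=1,2,\dots$:

1. Choose $f^t\in\arg\max_{f\in F_t}V^f$.
2. Forward-train its optimal latent policy, obtaining a policy $\pi_t$ and a drift estimate $\hat f^t$.
3. Run $\pi_t$ for $n$ episodes. Let $\hat\Delta_t(f)^2$ be the average, over episodes and steps, of $\|f_h(\hat x_h,a_h)-\hat f^t_h(\hat x_h,a_h)\|^2$.
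4. If $\hat\Delta_t(f^t)\le2\gamma$, return $\pi_t$. Otherwise set $F_{t+1}=\{f\in F_t:\hat\Delta_t(f)\le\alpha\}$.

## 4 Theoretical Guarantees

### 4.1 Assumptions

Let $C,M,\Gamma\ge1$.

**Assumption 1 (Realizability).** The agent knows finite classes $\Phi$ and $\mathcal F$ with $(f^*,G^*)\in\mathcal F$. Some $\phi^*\in\Phi$ satisfies $\phi_h^*(o)=s$ for $q_h(\cdot\mid s,\xi)$-almost every $o$, for all $h,s,\xi$.

**Assumption 2 (Regularity).** For every $(f,G)\in\mathcal F$, we have $\|f_h\|\le C$ and the singular values of $G_h$ lie in $[1/C,1]$. The functions $f_h,G_h,r_h$ are $C$-Lipschitz in $x$.

The encoders need only be measurable.

**Assumption 3 (Connected Actions).** $\|f_h^*(x,a^{(l+1)})-f^*_h(x,a^{(l)})\|\le1$ for all $h,x,a,l$.

For a bounded convex action set and a drift Lipschitz in $a$, subdividing line segments gives such sequences.

**Assumption 4 (Spectral Gap).** Let $j\le h$. Start the true system from any history $x_j$, play any action at step $j$, and then play $\circ$. Put $p=z_h+\zeta/\sqrt2$ with an independent $\zeta\sim\mathcal N(0,I)$. Every bounded measurable $g$ satisfies

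$$\operatorname{Var}g(p)\le\Gamma\ \mathbb E\operatorname{Var}\big(g(p)\mid z_h\big).$$

**Remark.** This says that the Gaussian transition operator, at half the noise variance, has second singular value at most $\sqrt{1-1/\Gamma}$. It excludes default dynamics that split into isolated basins. Here are two sufficient conditions.

- *Stable or marginally stable dynamics.* If the law of $z_h$ has Poincaré constant $C_P$, then $\Gamma=1+2C_P$ works. Indeed, $\bar g(z)=\mathbb E g(z+\zeta/\sqrt2)$ satisfies $\|\nabla\bar g(z)\|^2\le2\operatorname{Var}(g(p)\mid z_h=z)$ by Bessel's inequality (compare Chen et al., 2022). For a nonexpansive Markov default drift, the Gaussian Poincaré inequality gives $C_P\le H$.
- *Decoupled dynamics, possibly chaotic.* Suppose the default drift acts separately on each coordinate, with values in $[-b,b]$. The scalar kernels share mass $e^{-O(1+b^2)}$, and maximal correlation tensorizes (Witsenhausen, 1975). Hence $\Gamma=e^{O(1+b^2)}$ in every dimension.

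No stability or mixing is required under other actions.

**Assumption 5 (Coordinates).** For each model in $\mathcal F$, under its own default-policy law, $\mathbb E f_h(x_h,\circ)=0$ and $\mathbb E G_h(x_h,\circ)$ is symmetric with eigenvalues at least $1/C$.

**Remark.** Observations cannot distinguish models that differ by a rigid motion at each step, so some normalization is needed. Any model with well-conditioned mean gains can be put in this form by such motions. Rewards and the eluder dimension refer to these coordinates. The assumption is automatic for odd default drifts and symmetric positive definite gains.

**Definition (Eluder Dimension; Russo and Van Roy, 2013; Osband and Van Roy, 2014).** Regard drifts as functions of $v=(h,x,a)$. A point $v$ is $\gamma$-dependent on $v_1,\dots,v_k$ if, for all candidate drifts $f,f'$,

$$\textstyle\sum_i\|f(v_i)-f'(v_i)\|^2\le\gamma^2\quad\Longrightarrow\quad\|f(v)-f'(v)\|\le\gamma .$$

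The dimension $\dim_E(\gamma)$ is the greatest length of a sequence in which, for some $\gamma'\ge\gamma$, no point is $\gamma'$-dependent on its predecessors.

### 4.2 Main Results

We write $A\lesssim B$ if $A\le PB$ for a universal polynomial $P$ in $d,H,M,C,\Gamma,1/\rho$. Theorems 1–3 use Assumptions 1–5.

**Theorem 1 (State Recovery).** For every policy $\pi$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$\sum_{h<H}\mathbb E^\pi\Big[\|\phi_{h+1}(o_{h+1})-s_{h+1}\|_\wedge^2+\|f_h(x_h,a_h)-f_h^*(x_h,a_h)\|^2\Big]\lesssim\frac{\log(|\Phi||\mathcal F|/\delta)}{n}.$$

*Proof sketch.* The likelihood gives a local rigid motion under every hybrid (Lemma 1). Fix the distractor. The gap makes this motion nearly constant over each default continuation. Consecutive hybrids overlap, so these constants agree (Lemma 2). The common motion could still depend on the distractor. However, under the default policy the decoded trajectory has nearly the law of the candidate model, even given the distractor (Lemma 3). Assumption 5 then forces the motion to be the identity. ∎

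**Theorem 2 (Sample Complexity).** For $\epsilon,\delta\in(0,1)$, set

$$\gamma=\frac{\epsilon}{6H^2},\quad D=\max\{1,\dim_E(\gamma/2)\},\quad T=1+\Big\lfloor6D\Big(1+2\log\frac{4C}\gamma\Big)\Big\rfloor,\quad\alpha=\frac{\gamma}{2\sqrt T}.$$

For a suitable $n$, with probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-optimal policy within $T$ rounds. The total number of episodes is

$$\lesssim\ \frac{T^2\log(|\Phi||\mathcal F|T/\delta)}{\epsilon^2}.$$

**Theorem 3 (Lifting Any Algorithm).** Suppose an algorithm that sees the states, and uses no nudges, reaches expected suboptimality $\epsilon\in(0,1)$ after $K$ episodes. Then expected suboptimality $2\epsilon$ can be reached from observations in $\lesssim\operatorname{poly}(K/\epsilon)\log(2|\Phi||\mathcal F|)$ episodes.

**Theorem 4 (Lower Bounds).** For all large $d$ there are two families of instances with $H,M,C,\log(|\Phi||\mathcal F|)=O(d)$ and $\dim_E(\gamma)=O(d\log(d/\gamma))$ for $\gamma\le1$. On each family, expected suboptimality $1/2$ requires $e^{\Omega(d)}$ episodes in the worst case, even if rewards are observed.

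- **(a)** The first satisfies Assumptions 1, 2, 3 and 5. The agent may nudge adaptively at every step, with $\|u_h\|_\infty\le\sqrt{d-1}$.
- **(b)** The second satisfies all five assumptions with $\Gamma=1$ and known dynamics, but the agent cannot nudge.

**Compared with Ren et al. (2022) and Amortila et al. (2024).** Ren et al. pay for the eluder dimension of the dynamics of the observed variable. Theorem 2 pays only for that of the latent dynamics, and the encoder class enters through $\log|\Phi|$ alone. Theorem 3 answers the modularity question of Amortila et al. positively for the systems considered here, with distractors added. Errors do not compound across steps, because Theorem 1 holds for every policy, including one built from inaccurate encoders.

## 5 Conclusion

Gaussian noise identifies the state locally and connects the local descriptions to one another. This makes exploration polynomial under arbitrary distractors. The guarantees are statistical: likelihood maximization, planning and optimistic model selection are treated as oracles, and the polynomial factors are not optimized. Controllable but underactuated nonlinear systems remain open, as does $\sqrt K$ regret over $K$ episodes.

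## Appendix A: Technical Proof of State Recovery

Let $\beta=\log(|\Phi||\mathcal F|/\delta)/n$. The *past* at step $h$ consists of $\xi$, the states and observations through step $h$, and the agent's choices through $a_h$. We abbreviate $G_h^*=G_h^*(x_h,a_h)$.

Unless stated otherwise, $\mathbb E$ refers to an arbitrary hybrid run without nudges, and $\mathbb E^\circ$ to the default policy. The polynomial factors in $\lesssim$ are multiplied together only a bounded number of times.

### A.1 Local Identification

**Lemma 1.** With probability at least $1-\delta$, the output of Algorithm 1 has the following property. There are orthogonal matrices $R_h$, determined by $(x_h,\hat x_h,a_h)$, such that $\eta_h=y_{h+1}-\hat z_h-R_h\varepsilon_h$ satisfies

$$\mathbb E\big[\|\eta_h\|_\wedge^2+\|\hat G_h-R_hG_h^*\|^2\big]\lesssim\beta$$

for every hybrid and every $h$.

*Proof.* We begin with the standard maximum likelihood argument (see, e.g., Agarwal et al., 2020). For a fixed candidate, let $\mathsf b$ be the Bhattacharyya coefficient between its predicted law of $u$ and the true conditional law (2).

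The square root of its likelihood ratio against the truth has mean $(\mathbb E_{\rm data}\mathsf b)^n$. By Markov's inequality, this bounds the probability that its likelihood is at least that of the truth. A union bound shows that, with probability at least $1-\delta$, the output satisfies $\mathbb E_{\rm data}[1-\mathsf b]\le\beta$. Conditioning on one hybrid and one nudged step $h$ costs a factor $H^2(M+1)$. We work under this nudged law until the last paragraph.

Write $G=G_h^*$, $\hat G=\hat G_h$, $w=s_{h+1}-z_h$ and $\hat w=y_{h+1}-\hat z_h$. Let $\mathcal N(\mu,S)$ and $\mathcal N(\hat\mu,\hat S)$ be the true and predicted laws. Both covariances have spectrum in $[\rho^2/2,\rho^2]$, so the eigenvalues $\lambda_i$ of $S^{-1}\hat S$ lie in $[1/2,2]$. For an absolute constant $c>0$,

$$-\log\mathsf b=\tfrac14(\hat\mu-\mu)^\top(S+\hat S)^{-1}(\hat\mu-\mu)+\tfrac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\ \ge\ c\big(\|\hat\mu-\mu\|^2+\|\hat S-S\|^2\big).$$

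Since $\|\hat S-S\|\le1$, it follows that $\mathbb E[\|\hat\mu-\mu\|_\wedge^2+\|\hat S-S\|^2]\lesssim\beta$.

The matrix $E=\hat G^\top\hat G-G^\top G=\hat S^{-1}-S^{-1}$ is determined by the past and satisfies $\mathbb E\|E\|^2\lesssim\beta$. Moreover,

$$\hat G^\top\hat w-G^\top w=\hat S^{-1}(\hat\mu-\mu)+E\mu .$$

Given the past, $w$ and $\mu$ have second moments $\lesssim1$. With $A=\hat G^{-\top}G^\top$, we obtain $\mathbb E\|\hat w-Aw\|_\wedge^2\lesssim\beta$.

Let $R_h=(AA^\top)^{-1/2}A$. We have $AA^\top=I-\hat G^{-\top}E\hat G^{-1}$, and $|t-1|\le|t^2-1|$ for $t\ge0$. Hence $\|A-R_h\|\le\|AA^\top-I\|\lesssim\|E\|$. Also $G=A^\top\hat G$, so $\hat G-R_hG=R_h(R_h-A)^\top\hat G$. Therefore

$$\mathbb E\big[\|\hat w-R_hw\|_\wedge^2+\|\hat G-R_hG\|^2\big]\lesssim\beta .$$

Finally, given the past, the density of $w$ without a nudge is at most $\det(I+\rho^2GG^\top)^{1/2}\le\sqrt e$ times its density with a nudge. The bound thus holds without the nudge, where $w=\varepsilon_h$. ∎

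From now on, fix a candidate with this property.

### A.2 Transport Lemma

Split $\varepsilon_h=(\zeta+\zeta')/\sqrt2$ into independent standard Gaussians, and put $p_h=z_h+\zeta/\sqrt2$. The next proof is a path argument in the spirit of Diaconis and Stroock (1991), with paths formed from hybrid policies.

**Lemma 2.** Fix $h$. Let $Z$ be a bounded random vector whose law, given the past and $p_h$, is a fixed kernel of $(p_h,\xi)$. Suppose that under every hybrid some $Z'$ determined by the past satisfies $\mathbb E\|Z-Z'\|^2\le b$. Then, with $m(\xi)=\mathbb E^\circ[Z\mid\xi]$, every hybrid satisfies

$$\mathbb E\|Z-m(\xi)\|^2\le8H^2(M+1)^2\,\Gamma b.$$

*Proof.* Fix $\xi$. For $j\le h$, start from the history $x$, play $a$ at step $j$, and then play $\circ$. Let $m_j(x,a)$ and $v_j(x,a)$ be the mean and total variance of $Z$ in this experiment. In particular, $m_0(x_0,\circ)=m(\xi)$.

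Apply Assumption 4 to each coordinate of $\mathbb E[Z\mid p_h,\xi]$, and add the variance remaining given $p_h$. Since $\Gamma\ge1$, this bounds $v_j(x,a)$ by $\Gamma$ times the mean of $\operatorname{Var}(Z\mid z_h,\xi)$ in the experiment.

The law of $Z$ given the past depends only on $(z_h,\xi)$. Hence $\operatorname{Var}(Z\mid z_h,\xi)\le\mathbb E[\|Z-Z'\|^2\mid\text{past}]$. Averaging under $\pi^{j,l}$ gives

$$\mathbb E^\pi v_j(x_j,a_j^{(l)})\le\Gamma b\qquad(j\le h,\ 0\le l\le M).\tag{3}$$

We now use two kinds of links.

*Changing an action.* By Assumption 3, the laws of $s_{j+1}$ under $a^{(l)}$ and $a^{(l+1)}$ are within total variation distance $1/2$. The subsequent evolution is the same, so the two laws of $Z$ share a measure of mass at least $1/2$. Integrating $\|m-m'\|^2\le2\|Z-m\|^2+2\|Z-m'\|^2$ against that measure yields

$$\|m_j(x,a^{(l)})-m_j(x,a^{(l+1)})\|^2\le4v_j(x,a^{(l)})+4v_j(x,a^{(l+1)}).$$

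By (3), this link has mean square at most $8\Gamma b$.

*Advancing time.* For $j<h$, the vector $m_{j+1}(x_{j+1},\circ)$ has conditional mean $m_j(x_j,a_j)$ and conditional variance at most $v_j(x_j,a_j)$. This link has mean square at most $\Gamma b$.

Consider a trajectory of $\pi^{j,l}$. If $j>h$, we may replace this hybrid by $\pi^{h,M}$, which agrees with it through step $h$. Follow the chain

$$m_0(x_0,\circ)\to\cdots\to m_0(x_0,a_0)\to m_1(x_1,\circ)\to\cdots\to m_j(x_j,a_j^{(l)})\to Z.$$

The last link has mean square at most $\Gamma b$ by (3). There are at most $H(M+1)$ links, so the triangle inequality in $L^2$ completes the proof. ∎

### A.3 Removing the Distractor

**Lemma 3.** Let $\psi$ be a function of histories whose supremum norm and Lipschitz constant are $\lesssim1$. Let $\bar\psi$ be the mean of $\psi(x_h)$ under the default policy in the *candidate* model. Then

$$\mathbb E\big\|\mathbb E^\circ[\psi(\hat x_h)\mid\xi]-\bar\psi\big\|^2\lesssim\beta.$$

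*Proof.* Work under the default policy. Set $\bar y_0=0$ and $\bar y_{j+1}=\hat z_j+R_j\varepsilon_j=y_{j+1}-\eta_j$, and let $\bar x_j$ be the corresponding history. Then $\|\hat x_j-\bar x_j\|_\wedge\le\sum_{t<j}\|\eta_t\|_\wedge$.

The matrix $R_j$ is orthogonal and determined by the past. Given the past, $\bar y_{j+1}$ therefore has law $\mathcal N(f_j(\hat x_j,\circ),I)$. This is within total variation distance $C\|\hat x_j-\bar x_j\|_\wedge$ of $\mathcal N(f_j(\bar x_j,\circ),I)$.

Summing over steps, the law of $\bar x_h$ given $\xi$ is within distance

$$CH\sum_{t<h}\mathbb E^\circ\big[\|\eta_t\|_\wedge\mid\xi\big]$$

of the candidate's default-policy law. Also $\|\psi(\hat x_h)-\psi(\bar x_h)\|\lesssim\|\hat x_h-\bar x_h\|_\wedge$. Hence

$$\big\|\mathbb E^\circ[\psi(\hat x_h)\mid\xi]-\bar\psi\big\|\lesssim\sum_{t<h}\mathbb E^\circ\big[\|\eta_t\|_\wedge\mid\xi\big].$$

Square, average over $\xi$, and apply Lemma 1. ∎

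### A.4 Proof of Theorem 1

Fix $h$. We use Lemma 2 twice, first for the rotation and then for the translation.

**Step 1: the rotation depends only on the distractor.** Given $(p,\xi)$, draw $s,s'$ independently from $\mathcal N(p,I/2)$. Draw independent observations of them from $q_{h+1}$, and encode these as $y,y'$. Let $R(p,\xi)$ be a measurable minimizer, over the orthogonal group, of the continuous function

$$J(R)=\mathbb E\big[\|y-y'-R(s-s')\|_\wedge^2\mid p,\xi\big].$$

Given the past and $p_h=p$, the vector $y-y'-R_h(s-s')$ is a difference of two copies of $\eta_h$. Thus $J(R_h)\le4\mathbb E[\|\eta_h\|_\wedge^2\mid\text{past},p_h]$.

Put $B=R(p_h,\xi)-R_h$. By minimality and the triangle inequality, the conditional mean of $\|B(s-s')\|_\wedge^2$ is at most $4J(R_h)$. It is also at least $c\|B\|_{\rm op}^2$ for an absolute $c>0$, because $s-s'\sim\mathcal N(0,I)$ and $\|B\|_{\rm op}\le2$. Therefore $\mathbb E\|R(p_h,\xi)-R_h\|^2\lesssim\beta$.

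Apply Lemma 2 with $Z=R(p_h,\xi)$ and $Z'=R_h$. There is a single matrix-valued function $m(\xi)$ such that every hybrid satisfies

$$\mathbb E\|R_h-m(\xi)\|^2\lesssim\beta.\tag{4}$$

**Step 2: the rotation is the identity.** Let $P$ and $P^*$ be the mean gains at step $h$ in Assumption 5, for the candidate and the true model. Under the default policy, $x_h$ is independent of $\xi$, so $\mathbb E^\circ[G_h^*\mid\xi]=P^*$.

Lemma 1 and (4) give $\mathbb E^\circ\|\hat G_h-m(\xi)G_h^*\|^2\lesssim\beta$. Take conditional means given $\xi$, and apply Lemma 3 to $\psi=G_h(\cdot,\circ)$. This yields $\mathbb E\|m(\xi)P^*-P\|^2\lesssim\beta$, and then (4) yields $\mathbb E^\circ\|R_hP^*-P\|^2\lesssim\beta$.

For any orthogonal $R$, the matrix $I-(R+R^\top)/2$ is positive semidefinite with trace $\|R-I\|^2/2$. Hence

$$\langle R-I,\ RP^*-P\rangle=\operatorname{tr}\Big[\Big(I-\frac{R+R^\top}2\Big)(P^*+P)\Big]\ge\frac{\|R-I\|^2}{C}.$$

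It follows that $\|R-I\|\le C\|RP^*-P\|$, so $\mathbb E^\circ\|R_h-I\|^2\lesssim\beta$. By (4), $\mathbb E\|m(\xi)-I\|^2\lesssim\beta$. The law of $\xi$ does not depend on the policy, so every hybrid satisfies

$$\mathbb E\|R_h-I\|^2\lesssim\beta.\tag{5}$$

**Step 3: the translation vanishes.** Let $e_{h+1}=y_{h+1}-s_{h+1}$ and $c_h=\hat z_h-z_h$. Then $e_{h+1}-c_h=\eta_h+(R_h-I)\varepsilon_h$. Since $\varepsilon_h$ is independent of the past, Lemma 1 and (5) give

$$\mathbb E\|e_{h+1}-c_h\|_\wedge^2\lesssim\beta.$$

Let $Z$ be the projection of $e_{h+1}$ onto the ball of radius $2C$. This ball contains $c_h$, so $\|Z-c_h\|\le4C\|e_{h+1}-c_h\|_\wedge$. Lemma 2 with $Z'=c_h$ provides a function $m'(\xi)$ with $\mathbb E\|c_h-m'(\xi)\|^2\lesssim\beta$ under every hybrid.

By Assumption 5, $\mathbb E^\circ[z_h\mid\xi]=0$. Lemma 3 with $\psi=f_h(\cdot,\circ)$, for which $\bar\psi=0$, then gives $\mathbb E\|\mathbb E^\circ[c_h\mid\xi]\|^2\lesssim\beta$. Hence $\mathbb E\|m'(\xi)\|^2\lesssim\beta$. Every hybrid, including $\pi$, therefore satisfies

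$$\mathbb E\|c_h\|^2\lesssim\beta,\qquad\mathbb E\|e_{h+1}\|_\wedge^2\lesssim\beta.$$

Finally, $\|f_h(x_h,a_h)-z_h\|\le\|c_h\|+2C\|\hat x_h-x_h\|_\wedge$. Summing over $h$ proves the theorem. ∎

## Appendix B: Proofs of the Learning Guarantees

In forward training, the final policy agrees before step $h$ with the policy used in call $h$. The two policies give the same law to $(s_h,o_h)$. Theorem 1 therefore bounds the error of every fixed encoder under the final policy. The last call uses the final policy itself, so its drift estimate is accurate as well.

### B.1 Counting Rounds

**Lemma 4.** Let $\mu_1,\dots,\mu_k$ be probability measures on points $(h,x,a)$, and let $g_t=\|f^t-f^*\|$ for candidate drifts $f^t$. Suppose that $\int g_t^2\,d\mu_t\ge\gamma^2$ and $\sum_{i<t}\int g_t^2\,d\mu_i\le\gamma^2$ for all $t$. Then $k\le6D(1+2\log(4C/\gamma))$.

*Proof.* By the law of large numbers, for all large $N$ we can choose $N$ points from each $\mu_t$ with two properties. The sum of $g_t^2$ over the earlier batches is at most $2N\gamma^2$. Its sum over the points of batch $t$ with $g_t>\gamma/2$ is at least $N\gamma^2/2$.

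In batch $t$, retain points with $g_t>\gamma/2$ until their sum of squares first reaches $N\gamma^2/2$, and discard the rest. Call $g_t(v)$ the value of a retained point $v$ in batch $t$. For such a point, the sum of $g_t^2$ over its retained predecessors is at most $b=3N\gamma^2$.

We use the following fact from the proof of Proposition 3 of Russo and Van Roy (2013). If $\dim_E(\tau)\le D$, every sequence of $m$ points contains a point that is $\tau$-dependent on at least $m/D-1$ disjoint subsequences of its predecessors.

Apply it to the points with value above $\tau\ge\gamma/2$. If the resulting point lies in batch $t$, each of its subsequences contributes more than $\tau^2$ to the sum of $g_t^2$. So at most $D(b/\tau^2+1)$ points have value above $\tau$.

All values lie in $(\gamma/2,2C]$. Integrating this count bounds the sum of squared values, and gives

$$kN\gamma^2/2\le D\big[b\big(1+2\log(4C/\gamma)\big)+4C^2\big].$$

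Divide by $N\gamma^2/2$ and let $N\to\infty$. ∎

### B.2 Proof of Theorem 2

Put $\beta=\log(2|\Phi||\mathcal F|T(H+1)/\delta)/n$ and

$$\Delta_t(f)^2=\frac1H\sum_h\mathbb E^{\pi_t}\|f_h(x_h,a_h)-f^*_h(x_h,a_h)\|^2.$$

By Theorem 1 and Assumption 2, the population version of $\hat\Delta_t(f)$ differs from $\Delta_t(f)$ by $\lesssim\sqrt\beta$. By Bernstein's inequality for bounded nonnegative variables, it also differs from $\hat\Delta_t(f)$ by $\lesssim\sqrt\beta$. These statements hold for all $f$ and all rounds $t\le T$ with probability at least $1-\delta$. Choose $n$ so that $|\hat\Delta_t(f)-\Delta_t(f)|\le\alpha$ on this event.

Then $f^*$ is never eliminated, and any drift surviving round $t$ has $\Delta_t(f)\le2\alpha$. If round $t\le T$ does not return, then $\Delta_t(f^t)\ge\gamma$, while $\sum_{i<t}\Delta_i(f^t)^2\le4T\alpha^2=\gamma^2$. By Lemma 4, some round $t\le T$ returns. In that round $f=f^t$ satisfies $\Delta_t(f)\le3\gamma$ and $V^f\ge V^{f^*}$.

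Let $Q_h^f$ and $V_h^f$ be the optimal value functions for $f$. Start from two histories $x,x'$ with the same action, and use the same strategy as a function of the later states. The laws of the later states have relative entropy at most $HC^2\|x-x'\|^2/2$. On a common continuation, the total rewards differ by at most $HC\|x-x'\|$. Pinsker's inequality, followed by optimization over strategies, gives

$$|Q_h^f(x,a)-Q_h^f(x',a)|\lesssim\|x-x'\|_\wedge.$$

By telescoping, $V^f$ minus the value of $\pi_t$ equals

$$\sum_h\mathbb E^{\pi_t}\big[V_h^f(x_h)-Q_h^f(x_h,a_h)\big]+\sum_h\mathbb E^{\pi_t}\big[Q_h^f(x_h,a_h)-r_h(x_h,a_h)-V_{h+1}^f(x_{h+1})\big].$$

The first sum is $\lesssim\sqrt\beta$, because $a_h$ is greedy at $\hat x_h$. The second is at most $H^2\Delta_t(f)\le\epsilon/2$, by the total variation bound for shifted Gaussians.

Some $n\lesssim T\log(|\Phi||\mathcal F|T/\delta)/\epsilon^2$ makes the first sum at most $\epsilon/2$ and also achieves accuracy $\alpha$. The algorithm uses at most $T(H+1)n$ episodes. ∎

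### B.3 Proof of Theorem 3

Supply the given algorithm with $\tilde y_0=0$ and $\tilde y_h=\phi_h(o_h)+\tau\zeta_h$, where $\tau\le1$ and the $\zeta_h$ are fresh standard Gaussians. Before each of its episodes, forward-train the encoders for its current policy, including this smoothing. Then run one episode and report it. Treat its output policy as episode $K+1$.

Use confidence $\delta$ in each call to IDT, and let $\beta$ be as in Appendix A. Given the past, the law of $\tilde y_{h+1}$ is within total variation distance

$$\tau^{-1}\,\mathbb E\big[\|\phi_{h+1}(o_{h+1})-s_{h+1}\|_\wedge\mid\text{past}\big]$$

of $\mathcal N(z_h,(1+\tau^2)I)$. The latter is within $O(\tau^2\sqrt d)+C\|\tilde x_h-x_h\|_\wedge$ of $\mathcal N(f_h^*(\tilde x_h,a_h),I)$, where $\tilde x_h$ is the reported history.

When the calls succeed, each reported episode is therefore within distance $\lesssim\sqrt\beta/\tau+\tau$ of a true state-observed episode. Evaluating rewards at $x_h$ instead of $\tilde x_h$ changes the final value by $\lesssim\sqrt\beta+\tau$. The additional expected suboptimality is thus

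$$\lesssim(K+1)\big(\sqrt\beta/\tau+\tau+\delta\big).$$

Take $\tau=\beta^{1/4}$, and choose $\delta$ and $\beta$ inverse-polynomially small so that this is at most $\epsilon$. The procedure uses at most $(K+1)(Hn+1)$ episodes. ∎

## Appendix C: Proof of the Lower Bounds

Both families have $G=I$ and default action $0$. Write $[t]_0^1$ for $t$ clipped to $[0,1]$.

**(a)** Let $k=d-1$, $B=8\sqrt k$ and $H=k+2$. Write states as $(v,w)\in\mathbb R^k\times\mathbb R$, and take actions in $[-B,B]^k$. Let $g$ multiply each coordinate by $2B$ and clip it to $[-B,B]$. For $\theta\in\{\pm1\}^k$, define

$$f_0=(a,0),\qquad f_h=(g(v),0)\ \ (1\le h<k),\qquad f_k=\big(g(v),\langle\theta,g(v)\rangle/k\big),\qquad f_{k+1}=0.$$

The only reward is $[w-B/2]_0^1$, at step $k+1$. The agent sees the state at all other steps, while

$$o_{k+1}=\big(v_{k+1},\ w_{k+1}-\langle\theta,g(v_{k+1})\rangle/k\big).$$

Each $\theta$ determines a decoder. Assumptions 1–3 hold with $C,M=O(d)$, and Assumption 5 holds because $g$ is odd. The class is affine in $\theta$ with bounded features, so the eluder bound is the standard one for linear classes (Russo and Van Roy, 2013).

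Call a coordinate of $v$ *saturated* if its absolute value is at least $1/2$. Except with probability $2Hde^{-k/2}$, every noise coordinate in an episode has absolute value at most $\sqrt k$. On this event, a saturated coordinate stays saturated with the same sign through step $k+1$, whatever the permitted nudges. In particular, the initial action $B\theta$ earns reward $1$, so the optimal value is $1-o(1)$.

At each step, a coordinate is unsaturated with conditional probability at most $1/\sqrt{2\pi}<1/2$. So, except with further probability $k2^{-k}$, all coordinates are saturated at step $k$. Then $g(v_{k+1})=g(v_k)$, and the last coordinate of $o_{k+1}$ is just noise plus nudge. If also $\langle\theta,\operatorname{sign}v_k\rangle\le k/4$, then $w_{k+1}\le B/2$ and the reward is zero.

Draw $\theta$ uniformly. Couple the true environment with a null environment in which that last coordinate is always noise plus nudge and all rewards are zero. The null interaction is independent of $\theta$, so Hoeffding's inequality applies to $\langle\theta,\operatorname{sign}v_k\rangle$. Each null episode violates one of the three conditions above with probability at most

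$$p_0=2Hde^{-k/2}+k2^{-k}+e^{-k/32}.$$

The two interactions agree until the first violation. Count the evaluation of the output policy as episode $n+1$. Its expected value is then at most $(n+1)p_0$, which forces $n=e^{\Omega(d)}$.

**(b)** Let $H=2$ and $f=0$, and take actions in $[-1,1]^d$. The only reward is $[\langle a_1,s_1\rangle-d/2]_0^1$. The agent sees $o_1=\operatorname{diag}(\theta)s_1$ for an unknown $\theta\in\{\pm1\}^d$, and sees the state at the other steps. All assumptions hold with $\Gamma=M=1$ and $C=\sqrt d$. The action $\operatorname{sign}s_1$ has value $1-o(1)$, since $\sqrt{2/\pi}>1/2$.

Draw $\theta$ uniformly. Without nudges, $o_1$ is a standard Gaussian independent of $\theta$. In a null environment with zero rewards, the pair $(o_1,a_1)$ is independent of $\theta$. We have $\|o_1\|^2\le4d$ except with probability $e^{-d/2}$. On that event, Hoeffding's inequality gives

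$$\Pr\Big(\sum_i\theta_i\,a_{1,i}\,o_{1,i}>d/2\ \Big|\ o_1,a_1\Big)\le e^{-d/32}.$$

The coupling from part (a) bounds the expected value after $n$ episodes by $(n+1)(e^{-d/2}+e^{-d/32})$. Again $n=e^{\Omega(d)}$. ∎
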